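# Beyond Regular Decision Regions: The Minimax Regret of Smooth Contextual Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard model for nonparametric contextual bandits has $\beta$-Hölder mean rewards, a strong density condition on $d$-dimensional contexts, and a margin condition with exponent $\alpha$. Its minimax regret is known for $\beta\le 1$. For $\beta>1$, it has been known only under an additional assumption on the shape of the region where each arm is optimal. We remove that assumption and determine the minimax regret, up to logarithmic factors, for all $\beta>1$, all $0<\alpha\le d$ and every fixed number of arms. The classical rate $T^{1-\beta(1+\alpha)/(2\beta+d)}$ remains correct when $\alpha\beta\le1$, but not in general. For $\alpha=1$, the true rate is $T^{(\beta+d-1)/(3\beta+d-1)}$. With two arms the exponent depends on the integers adjacent to $1/\alpha$, and three arms can be polynomially harder than two. One efficient algorithm attains all of these rates without knowing $\alpha$.

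## 1 Introduction

We study contextual bandits whose mean rewards are smooth functions of the context. Three assumptions from nonparametric classification are standard here: Hölder smoothness, strong density and a margin condition. Under them, a classifier trained on $n$ examples can achieve excess risk $n^{-\beta(1+\alpha)/(2\beta+d)}$ (Audibert and Tsybakov, 2007). Summing over rounds suggests regret $T^{\zeta_0}$, where
$$\zeta_0=1-\frac{\beta(1+\alpha)}{2\beta+d}.$$

For $\beta\le1$, bandit algorithms attain this rate (Rigollet and Zeevi, 2010; Perchet and Rigollet, 2013). For $\beta>1$, one must fit local polynomials, and the learner's own choices can confine an arm's data to a thin set on which the fit is ill conditioned. Hu, Kallus and Mao (2022) obtain the exponent $\zeta_0$ by adding a fourth assumption: each arm's optimal region fills a constant fraction of every small ball centered in that region. This excludes, for example, a treatment that helps only a narrow band of patients.

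To our knowledge, the minimax regret under the three standard assumptions alone has remained open for $\beta>1$. We determine it.

### 1.1 Setup

There are $K\ge2$ arms and $T$ rounds. The pairs $(x_t,y_t)\in[0,1]^d\times[0,1]^K$ are i.i.d., and $x_t$ has law $P$. The learner sees $x_t$, selects an arm $a_t$, and observes only $y_t(a_t)$. Write $f_a(x)=\mathbb E[y_t(a)\mid x_t=x]$ and $f^\star=\max_a f_a$. The regret is
$$\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T\big(f^\star(x_t)-f_{a_t}(x_t)\big).$$

Fix $\beta>1$ and $0<\alpha\le d$, and let $m=\lceil\beta\rceil-1$. We use one constant $L\ge1$ in all three assumptions. Distances between contexts, and the closed balls $B(x,r)$, are in the sup norm.

**Assumption 1 (Smoothness).** Each $f_a$ satisfies $\|f_a\|_\beta\le L$ on $[0,1]^d$. That is, its partial derivatives of order at most $m$ are bounded by $L$, and those of order $m$ are $(\beta-m)$-Hölder with constant $L$.

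**Assumption 2 (Strong density).** $P$ has compact support $S$ and a density with values in $[1/L,L]$ on $S$. Moreover, $\mathrm{vol}(S\cap B(x,r))\ge r^d/L$ for all $x\in S$ and $r\le1$.

**Assumption 3 (Margin).** Let $\Gamma(x)$ be the smallest strictly positive value of $f^\star(x)-f_a(x)$ over arms $a$, with $\Gamma(x)=\infty$ if all arms tie. Then $P(\Gamma\le\delta)\le L\delta^\alpha$ for all $\delta>0$.

Assumption 3 is the condition of Perchet and Rigollet (2013). For two arms it reads $P(0<|f_1-f_2|\le\delta)\le L\delta^\alpha$.

### 1.2 Contributions

Define
$$\rho(s,u)=\frac{\beta+s}{(2+u)\beta+s},\qquad
\kappa=\begin{cases}\min\{\beta,\lceil1/\alpha\rceil\},&K=2,\\ \min\{\beta,\max\{1,1/\alpha\}\},&K\ge3,\end{cases}$$
and
$$\zeta=\begin{cases}\max\Big\{\rho(d-\alpha\kappa,\alpha),\ \rho\big(d-1,\tfrac1{\lfloor1/\alpha\rfloor}\big)\Big\},&K=2,\\[4pt] \rho(d-\alpha\kappa,\alpha),&K\ge3.\end{cases}\tag{1}$$
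In the maximum, the first entry is omitted if $\alpha\kappa>d$, which can happen only when $d=1$. The second is omitted if $\alpha>1$.

**Theorems 1 and 2 (informal).** *Under Assumptions 1–3, the minimax regret is $\widetilde\Theta(T^\zeta)$.*

The function $\rho$ increases in $s$ and decreases in $u$ for $s,u\ge0$, and $\zeta_0=\rho(d-\alpha\beta,\alpha)$. Three consequences follow.

1. If $\alpha\beta\le1$, then $\zeta=\zeta_0$. No assumption on the decision regions is needed.
2. We have $\zeta>\zeta_0$ if $K\ge3$ and $\alpha\beta>1$. The same holds if $K=2$, $d\ge2$ and $\beta>\lceil1/\alpha\rceil$. Unlike in the Lipschitz case, bandit feedback can cost a polynomial factor over full feedback.
3. If $1/\beta<\alpha<1$ and $1/\alpha$ is not an integer, the exponent for three arms is strictly larger than the exponent for two.

### 1.3 Towards a geometric account of the rate

Fix a gap size $\varepsilon$ and let $h=\varepsilon^{1/\beta}$. On a cube of side $h$, each mean reward is within $O(\varepsilon)$ of a polynomial. About $\varepsilon^{-2}$ plays in that cube therefore suffice to rule out an arm wherever its gap is of order $\varepsilon$.

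Suppose the contexts with gap of order $\varepsilon$ have probability $\varepsilon^u$ and meet $h^{-s}$ cubes, where $s,u\ge0$. Their contribution to regret is then at most about
$$\min\big\{T\varepsilon^{1+u},\ \varepsilon^{-1-s/\beta}\big\}\le T^{\rho(s,u)}.\tag{2}$$
The inequality follows by taking a geometric mean with weight $\rho(s,u)$ on the first term.

The classical rate corresponds to a set that fills the cubes it meets. For $\beta>1$, the set can instead be a thin sheet that meets many more cubes. If the arm is optimal on much of each cube, the necessary samples are free. Otherwise the learner pays for them in every cube.

Our main work is to determine the worst pairs $(s,u)$ that the assumptions permit. With two arms, the gap comes from one smooth function, whose orders of vanishing below $\beta$ are integers. This produces the rounding in (1). A third arm can put a kink in the gap, which removes the rounding.

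### 1.4 Related work

**Nonparametric contextual bandits.** Hu et al. (2022) is the closest work. They also discuss why their rate needs a condition on the decision regions. Our contribution is the exact rate without one. Later work on $\beta>1$ builds on their framework (Gur, Momeni and Wager, 2022; Zhang and Wang, 2026) or imposes structure such as a single index (Ma and Cai, 2025).

Without the extra condition, one could ignore smoothness beyond Lipschitz and obtain the exponent $(d+1-\alpha)/(d+2)$ (Perchet and Rigollet, 2013; Reeve, Mellor and Brown, 2018). One could also ignore the margin and obtain $(\beta+d)/(2\beta+d)$ (Foster and Rakhlin, 2020).

**Techniques.** Our algorithm combines known ingredients:

- adaptive partitions analyzed through covering numbers (Slivkins, 2014);
- regression on samples sorted by their uncertainty (Auer, 2002; Chu et al., 2011);
- local polynomials treated as misspecified linear models (Liu, Wang and Singh, 2021).

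The lower bounds use the usual hypercube testing argument. The principle that a smooth function with a nonvanishing derivative has a hypersurface-like zero set is classical (Yomdin, 1984). The new ingredients are the decomposition in Proposition 1 and Constructions II–IV in Appendix C, which show that the resulting rates are sharp.

### 1.5 Additional notation

The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide constants depending only on $(K,d,\beta,\alpha,L)$. Tildes also hide powers of $\log T$. We write $N(E,r)$ for the smallest number of balls of radius $r$ that cover $E$. For a function $g$, we set $|D^jg(x)|=\max_{|\nu|=j}|\partial^\nu g(x)|$, and $\partial_v^jg$ is the $j$th derivative in direction $v$. Finally, $\|z\|_A=\sqrt{z^\top Az}$.

## 2 The upper bound

### 2.1 Local regression

At depth $i\ge0$, partition $[0,1]^d$ into dyadic cubes of side $2^{-i}$, and set $\varepsilon_i=2^{-i\beta}$. Let $C_i(x)$ be the depth-$i$ cube containing $x$. Put $p=\binom{m+d}{d}$. For a depth-$i$ cube $C$ with lower corner $z$, define
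$$\phi_C(x)=p^{-1/2}\big((2^i(x-z))^\nu\big)_{|\nu|\le m}.$$
Thus $p^{-1/2}\le\|\phi_C(x)\|_2\le1$ on $C$.

Each arm–cube pair has a set $I_{a,C}$ of stored rounds, initially empty. It determines
$$V_{a,C}=I+\sum_{t\in I_{a,C}}\phi_C(x_t)\phi_C(x_t)^\top,\qquad
\widehat f_{a,C}(x)=\phi_C(x)^\top V_{a,C}^{-1}\sum_{t\in I_{a,C}}\phi_C(x_t)y_t(a).$$
Arm $a$ is *resolved at $x$ at depth $i$* if $\|\phi_C(x)\|_{V_{a,C}^{-1}}\le\varepsilon_i$ for $C=C_i(x)$. Depth $0$ is always resolved. No depth with $\varepsilon_i<(pT)^{-1/2}$ is ever resolved, because $V_{a,C}\preceq TI$ whenever an arm is selected.

### 2.2 The algorithm

**Algorithm 1.** The parameter is $\Lambda>0$. In each round $t$:

1. For each arm $a$, find the first depth $i_a\ge1$ at which $a$ is not resolved at $x_t$.
2. Set $U_a=\widehat f_{a,C_{i_a-1}(x_t)}(x_t)+\Lambda\varepsilon_{i_a-1}$.
3. Play an arm $a=a_t$ that maximizes $U_a$.
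4. Store round $t$ in $I_{a,C_{i_a}(x_t)}$ only.

**Theorem 1.** *Suppose Assumptions 1–3 hold and $T\ge2$. With the choice $\Lambda\asymp\sqrt{\log T}$ in (3), Algorithm 1 satisfies*
$$\mathrm{Reg}(T)\lesssim T^\zeta(\log T)^{2K+1+d/2}.$$

- The algorithm uses $\beta$, $T$ and the Hölder constant. It does not use $\alpha$, $P$ or $S$.
- Each round takes $O(\log T)$ matrix–vector operations of dimension $p$ per arm.
- The analysis needs no eigenvalue bound for the local designs. It uses only the following count.

**Lemma 1.** *With probability at least $1-1/T$, the following holds for every arm $a$, every $h\in(0,1]$, and every set $E$ on which $f^\star-f_a>(h/2)^\beta$:*
$$\#\{t:a_t=a,\ x_t\in E\}\lesssim N(E,h)\,h^{-2\beta}(\log T)^{2+d/2}.$$

### 2.3 Examples

**Transversal boundaries.** The case $\alpha=1$ arises when reward differences have nonvanishing gradients at their zeros. For every $K\ge2$,
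$$\zeta=\frac{\beta+d-1}{3\beta+d-1},\qquad\text{whereas}\qquad\zeta_0=\frac d{2\beta+d}.$$
As $\beta\to\infty$, the first tends to $1/3$ and the second to $0$.

**One dimension.** Let $d=1$, $\alpha\beta>1$ and $k=\lfloor1/\alpha\rfloor$. The exponent is $k/(2k+1)$ for two arms and $1/(2+\alpha)$ for three or more. Further smoothness gives no improvement.

**Numerical values.** "Earlier bound" below is the smaller of the two exponents in Section 1.4.

| $(d,\beta,\alpha)$ | $\zeta_0$ | $\zeta$ for $K=2$ | $\zeta$ for $K\ge3$ | Earlier bound |
|---|---|---|---|---|
| $(2,2,1/2)$ | $1/2$ | $1/2$ | $1/2$ | $5/8$ |
| $(2,2,1)$ | $1/3$ | $3/7$ | $3/7$ | $1/2$ |
| $(1,2,3/4)$ | $3/10$ | $1/3$ | $4/11$ | $5/12$ |
| $(2,3,2/3)$ | $3/8$ | $11/26$ | $4/9$ | $7/12$ |

### 2.4 Geometric perspective

Lemma 1 reduces the problem to understanding the sets
$$Z_{a,h}=\{x\in S:(h/2)^\beta<f^\star(x)-f_a(x)\le h^\beta\},\qquad h\in\{1,\tfrac12,\tfrac14,\dots\}.$$
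Let $q=\lceil\kappa\rceil-1$ and $\ell=\log_2(2/h)$.

**Proposition 1.** *Under Assumptions 1–3, $Z_{a,h}$ can be partitioned into $O(\ell^{K-1})$ measurable sets. Each such set $E$ has a scale $w\in[h,1]$ for which:*

1. $N(E,w)\lesssim w^{\alpha\kappa-d}$.
2. $N(E,h)\lesssim w^{\alpha\kappa-1}h^{1-d}\,\ell^{K-1}$.
3. *If $w>h$, then $q\ge1$. If also $K=2$, then* $P(E)\lesssim w^{\alpha\kappa}(h^\beta/w^\kappa)^{1/q}$.

At scale $w$, all competing arms are within $O(w^\kappa)$ of each other, so the margin condition limits the number of balls. Below that scale, $E$ has the covering numbers of a hypersurface, up to logarithms.

## 3 Optimality

**Theorem 2 (Lower bound).** *There is $L_0=L_0(d,\beta,\alpha)$ such that the following holds for all $L\ge L_0$ and all sufficiently large $T$. Every algorithm has*
$$\mathrm{Reg}(T)\gtrsim T^\zeta$$
*on some instance with Bernoulli rewards that satisfies Assumptions 1–3. This holds even if the algorithm knows $P$ and the means of all arms but one.*

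*Moreover, $P$ can be taken uniform on $[0,1]^d$ in each of these cases: $\alpha\beta\le1$; $1/\alpha$ is an integer; $d=1$; or $K\ge3$ and $\alpha\le1$.*

The proof uses four constructions. The first consists of classical isolated bumps. In the second, the unknown arm approaches optimality along a face of the cube. In the third, an extra arm confines the competition to a slab. In the fourth, the support narrows toward a Cantor set of dimension $d-\alpha\kappa$.

## 4 Discussion

We have determined the regret exponent for smooth contextual bandits under the standard assumptions. Three questions remain.

**Full support.** Assumption 2 allows disconnected supports, as in Audibert and Tsybakov (2007), and our fourth construction uses them. If $S$ must be the whole cube, Theorem 2 still gives the rate in the listed cases. We do not determine it for all remaining parameters of that smaller class.

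**Logarithmic factors and many arms.** We treat $K$ as fixed and have not optimized the power of $\log T$.

**Adaptivity.** Algorithm 1 adapts to the margin exponent but takes $\beta$ as input. Formula (1) supplies the benchmark for algorithms that do not know $\beta$.

## A Basic technical results

**Lemma 2** (Abbasi-Yadkori, Pál and Szepesvári, 2011, Theorem 1). *Let $\phi_t$ be predictable vectors, and let $\xi_t$ be adapted, conditionally centered and $1$-sub-Gaussian. Put $V_t=I+\sum_{s\le t}\phi_s\phi_s^\top$. With probability at least $1-\delta$, for all $t$,*
$$\Big\|\sum_{s\le t}\phi_s\xi_s\Big\|_{V_t^{-1}}^2\le\log\det V_t+2\log(1/\delta).$$

**Lemma 3** (Sublevel estimate; see Carbery, Christ and Wright, 1999). *Let $j\ge1$. If a $C^j$ function $\chi$ satisfies $|\chi^{(j)}|\ge\lambda>0$ on a bounded interval, then $\{|\chi|\le\delta\}$ has length at most $C_j(\delta/\lambda)^{1/j}$ in that interval.*

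**Proof.** If the set has length $z>0$, it contains $j+1$ points at mutual distances at least $z/(2j+1)$. Their divided difference is at most $(j+1)\delta((2j+1)/z)^j$ in absolute value. It also equals $\chi^{(j)}(\xi)/j!$ for some $\xi$ in the interval. Rearranging gives the claim. ∎

**Lemma 4.** *There are a finite set $\mathcal V$ of unit vectors and $c_\star>0$, depending only on $d$ and $m$, with the following property. For every $C^m$ function $g$, points $x,y$ and orders $1\le i,j\le m$, some $v\in\mathcal V$ satisfies both*
$$|\partial_v^jg(x)|\ge c_\star|D^jg(x)|\qquad\text{and}\qquad|\partial_v^ig(y)|\ge c_\star|D^ig(y)|.$$

**Proof.** The map $v\mapsto\partial_v^jg(x)$ is a homogeneous polynomial whose coefficient norm is comparable to $|D^jg(x)|$. Pairs $(H,H')$ of unit-norm homogeneous polynomials with degrees in $\{1,\dots,m\}$ form a compact set. For each pair, $HH'$ is nonzero at some unit vector, and this is an open condition on the pair. So finitely many vectors $\mathcal V$ serve all pairs. The continuous function $\max_{v\in\mathcal V}\min\{|H(v)|,|H'(v)|\}$ then has a positive minimum. If either derivative is zero, its inequality is trivial. ∎

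## B Proofs from Section 2

### B.1 Proof of Theorem 1

We use Lemma 1 and Proposition 1, which are proved below. Gaps of size at most $1/T$ contribute at most $1$ to the regret. So does the failure event of Lemma 1. The remaining gaps lie in $O(\log T)$ sets $Z_{a,h}$, which Proposition 1 splits into $O((\log T)^K)$ parts in total.

Fix a nonempty part $E$ with scale $w$, and let $\varepsilon=h^\beta$. By Lemma 1 and item 2 of the proposition, its contribution is at most a constant times
$$(\log T)^{K+1+d/2}\,R_E,\qquad R_E:=\min\big\{T\varepsilon P(E),\ w^{\alpha\kappa-1}h^{1-d}/\varepsilon\big\}.$$
It suffices to show that $R_E\lesssim T^\zeta$. Since $\Gamma\le\varepsilon$ on $E$, we always have $P(E)\lesssim\varepsilon^\alpha$.

**Case 1: $K\ge3$.** If $\alpha\le1$, then $\alpha\kappa\le1$. If $\alpha>1$, then $q=0$, so $w=h$. Either way, $w^{\alpha\kappa-1}h^{1-d}\le h^{\alpha\kappa-d}$. Apply (2) with $(s,u)=(d-\alpha\kappa,\alpha)$.

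**Case 2: $K=2$ and $\alpha\kappa\le d$.** If $w=h$, apply (2) with the same pair. Otherwise $1\le q<1/\alpha$, and $w=h^\vartheta$ for some $\vartheta\in[0,1)$. Set
$$(s,u)=\vartheta\,(d-\alpha\kappa,\alpha)+(1-\vartheta)\,(d-1,1/q).$$
Then $w^{\alpha\kappa-1}h^{1-d}=h^{-s}$. Item 3 and $\kappa\le\beta$ give
$$P(E)\lesssim\varepsilon^{1/q}h^{-\vartheta\kappa(1/q-\alpha)}\le\varepsilon^{1/q-\vartheta(1/q-\alpha)}=\varepsilon^u.$$
Hence $R_E\lesssim T^{\rho(s,u)}$. This exponent is a ratio of positive affine functions of $\vartheta$, so it is largest at an endpoint. Finally, $\rho(d-1,1/q)\le\rho(d-1,1/\lfloor1/\alpha\rfloor)$.

**Case 3: $K=2$ and $\alpha\kappa>d$.** Since $N(E,w)\ge1$, item 1 forces $w\gtrsim1$. If $w=h$, then $R_E\lesssim1$. Otherwise $P(E)\lesssim\varepsilon^{1/q}$, and (2) gives $R_E\lesssim T^{\rho(d-1,1/q)}\le T^\zeta$. ∎

### B.2 Proof of Lemma 1

Let $C$ have depth $i$. Every stored round multiplies $\det V_{a,C}$ by more than $1+\varepsilon_i^2$, and this determinant never exceeds $(1+T)^p$. Therefore
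$$|I_{a,C}|\le 2p\log(1+T)\,\varepsilon_i^{-2}.$$

Taylor expansion at the corner of $C$ gives $f_a=\langle\theta,\phi_C\rangle+e$ on $C$, where $\|\theta\|_2\le pL$ and $|e|\le d^mL\varepsilon_i$. Write $V=V_{a,C}$, $\phi_t=\phi_C(x_t)$ and $\xi_t=y_t(a)-f_a(x_t)$. With sums over $I_{a,C}$,
$$\widehat f_{a,C}(x)-f_a(x)=\phi_C(x)^\top V^{-1}\Big(\sum\phi_t\xi_t+\sum\phi_te(x_t)-\theta\Big)-e(x).$$
Since $V\succeq\sum\phi_t\phi_t^\top$,
$$\Big\|\sum\phi_te(x_t)\Big\|_{V^{-1}}\le\Big(\sum e(x_t)^2\Big)^{1/2}\le d^mL\sqrt{2p\log(1+T)}.$$

The location where a round is stored is decided before its reward is seen, so Lemma 2 applies to the noise term. At most $2K(pT)^d$ pairs $(a,C)$ can ever be resolved. Take a union bound over them and set
$$\Lambda=\sqrt{p\log(1+T)+2\log\big(2KT(pT)^d\big)}+d^mL\big(1+\sqrt{2p\log(1+T)}\big)+pL.\tag{3}$$
With probability at least $1-1/T$, we then have $|\widehat f_{a,C}(x)-f_a(x)|\le\Lambda\varepsilon_i$ whenever $a$ is resolved at $x\in C$ at depth $i$.

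On this event, $f_a(x_t)\le U_a\le f_a(x_t)+2\Lambda\varepsilon_{i_a-1}$ for every arm. So a round stored at depth $i$ has gap at most $2\Lambda\varepsilon_{i-1}$.

If $a_t=a$ and $x_t\in E$, it follows that $\varepsilon_i\gtrsim h^\beta/\Lambda$, and hence $2^{-i}\gtrsim h/\Lambda$. At each such depth, $E$ meets $O(\Lambda^dN(E,h))$ cubes. The sum of $\varepsilon_i^{-2}$ over these depths is $O(\Lambda^2h^{-2\beta})$. The number of rounds in question is therefore $O(N(E,h)h^{-2\beta}\Lambda^{d+2}\log T)$. ∎

### B.3 Proof of Proposition 1

By Whitney's extension theorem (Stein, 1970, Chapter VI), each $f_a$ extends to $\mathbb R^d$ with $\|f_a\|_\beta\lesssim1$. Choose a constant $L'\ge1$ such that every function $(f_c-f_b)/L'$ has norm at most $1$.

**Local scales.** For $g$ with $\|g\|_\beta\le1$ on $\mathbb R^d$, define
$$\Omega_g(x,r)=\max\Big\{r^\beta,\ \max_{1\le j\le m}|D^jg(x)|r^j\Big\},\qquad
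w_g(x)=\max_{1\le j\le q}|D^jg(x)|^{1/(\kappa-j)}.$$
Set $w_g=0$ if $q=0$. Note that $w_g\le1$.

Let $v$ be a unit vector, $0\le i\le m$ and $0<\eta\le1$. Taylor's theorem gives
$$r^i|\partial_v^ig(y)-\partial_v^ig(x)|\lesssim\eta^{\beta-m}\,\Omega_g(x,r)\qquad\text{for }y\in B(x,\eta r).\tag{4}$$
Every integer $j>q$ satisfies $j\ge\kappa$. Thus, for $0<w\le1$,
$$w_g(x)\le w\ \Longrightarrow\ \Omega_g(x,w)\le w^\kappa,\tag{5}$$
$$w_g(x)>w/2\ \Longrightarrow\ |D^jg(x)|w^j\ge2^{-\kappa}w^\kappa\ \text{ for some }1\le j\le q.\tag{6}$$

We need two lemmas about such functions $g$. Their proofs follow this one.

**Lemma 5.** *Let $x\in S$ and $0<r\le1$. Suppose $|D^jg(x)|r^j\gtrsim r^\beta$ for some $0\le j\le m$. Then $P(B(x,r)\cap\{g\ne0\})\gtrsim r^d$.*

**Lemma 6.** *Let $0<r\le w\le1$. Let $E$ be a measurable subset of a ball of radius $w$, with $w/2<w_g\le w$ on $E$.*

- *(a) If $|g|\le\delta\le w^\kappa$ on $E$, then $\mathrm{vol}(E)\lesssim w^d(\delta/w^\kappa)^{1/q}$.*
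- *(b) If $\min_{B(y,r)}|g|\le r^\beta$ for all $y\in E$, then $N(E,r)\lesssim(w/r)^{d-1}\log_2(2/r)$.*

**The partition.** Fix $x\in Z_{a,h}$. Break all ties below by arm index. Let $b$ be an optimal arm at $x$, and write $g_c=(f_c-f_b)/L'$. Call arm $c$ *close at scale $r$* if $\min_{B(x,r)}|g_c|\le r^\beta$. An arm that is close stays close at larger scales. Both $a$ and $b$ are close at scale $h$.

Start from $r_0=h$. Suppose some arm $c$ is close at scale $r_i$ and has $w_{g_c}(x)>r_i$. Then set $c_{i+1}=c$, and let $r_{i+1}$ be the smallest integer power of two that is at least $w_{g_c}(x)$. If there is no such arm, stop.

No arm is selected twice, and $b$ is never selected. So the process stops after $n\le K-1$ steps, at a scale $w:=r_n\in[h,1]$.

Partition $Z_{a,h}$ by the list $(b,c_1,r_1,\dots,c_n,r_n)$. There are $O(\ell^{K-1})$ lists. Fix one, and let $E$ be its part.

**Item 1.** Let $x\in E$. Since the process has stopped, every arm $c$ that is close at scale $w$ has $w_{g_c}(x)\le w$. By (4) and (5), it satisfies $|g_c|\lesssim w^\kappa$ throughout $B(x,w)$.

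For any other arm, $g_c$ has no zero in this ball and $g_c(x)\le0$. Hence $g_c<0$ throughout the ball. It follows that every close arm is within $O(w^\kappa)$ of $f^\star$ on $B(x,w)$.

Now take $c=a$ if $n=0$, and $c=c_n$ otherwise. Lemma 5 applies to $g_c$ at radius $w$. In the first case this is because $|g_a(x)|\gtrsim h^\beta$. In the second it follows from (6) and $\kappa\le\beta$.

Wherever $g_c\ne0$, one of the close arms $b,c$ is strictly suboptimal. For a constant $C$, we conclude that
$$P\big(B(x,w)\cap\{\Gamma\le Cw^\kappa\}\big)\gtrsim w^d.$$
Sum this over a maximal $w$-separated subset of $E$. The corresponding balls cover $E$ and have bounded overlap. Assumption 3 gives $N(E,w)w^d\lesssim w^{\alpha\kappa}$.

**Item 2.** For each $i<n$, apply Lemma 6(b) to $g_{c_{i+1}}$ within each ball of an $r_{i+1}$-cover of $E$. This yields
$$N(E,r_i)\lesssim N(E,r_{i+1})\,(r_{i+1}/r_i)^{d-1}\,\ell.$$
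Chain these inequalities and use item 1.

**Item 3.** If $w>h$, then $n\ge1$, which requires $q\ge1$. If also $K=2$, then $n=1$ and $c_1=a$. On $E$ we have $|g_a|\le h^\beta\le w^\kappa$. Apply Lemma 6(a) within each ball of a $w$-cover, and use item 1 and the upper bound on the density. ∎

**Proof of Lemma 5.** Let $i\in\{0,\dots,m\}$ maximize $|D^ig(x)|r^i$. By hypothesis, this maximum is $\gtrsim\Omega_g(x,r)$. Choose a unit vector $v$ with $|\partial_v^ig(x)|\gtrsim|D^ig(x)|$, using Lemma 4 if $i\ge1$.

By (4), $\partial_v^ig$ has no zero in $B(x,\eta r)$ for a small constant $\eta>0$. By Rolle's theorem, $g$ has at most $i$ zeros on each segment parallel to $v$ in that ball. Its zero set there has volume zero. Assumption 2 gives $P(B(x,\eta r))\gtrsim r^d$, which proves the claim. ∎

**Proof of Lemma 6.** Let $\eta>0$ be a small constant. After splitting $E$ into $O(1)$ pieces, we may assume that $E\subseteq B(x,\eta w/2)$ for some $x\in E$. Choose $j\le q$ as in (6) at $x$.

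Call $v\in\mathcal V$ *admissible* if $|\partial_v^jg(x)|\ge c_\star|D^jg(x)|$. Such a direction exists by Lemma 4. If $\eta$ is small enough, (4) and (5) show that every admissible $v$ satisfies
$$|\partial_v^jg|\gtrsim w^{\kappa-j}\qquad\text{on }B:=B(x,\eta w).\tag{7}$$

*(a)* Fix an admissible $v$. By Lemma 3, each line parallel to $v$ meets $E$ in length at most a constant times
$$(\delta/w^{\kappa-j})^{1/j}=w(\delta/w^\kappa)^{1/j}\le w(\delta/w^\kappa)^{1/q}.$$
Integrate over the projection of $B$ along $v$, which has $(d-1)$-dimensional volume $O(w^{d-1})$.

*(b)* For $y\in E$, put $G(y)=\max_{1\le i\le j}|D^ig(y)|r^i$. By (7), $G(y)\gtrsim w^\kappa(r/w)^j$. By (5) at $y$, each term of $\Omega_g(y,r)$ of order greater than $j$, including $r^\beta$, is at most $w^\kappa(r/w)^j$. Hence
$$r^\beta\le\Omega_g(y,r)\lesssim G(y)\le1.\tag{8}$$

Let $i$ attain the maximum in $G(y)$. Lemma 4 provides an admissible $v$ with $|\partial_v^ig(y)|\ge c_\star|D^ig(y)|$. Group the points $y$ by $i$, by $v$, and by the power of two $G$ with $G/2<G(y)\le G$. By (8), there are $O(\log_2(2/r))$ groups.

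Fix a group and a sufficiently small constant $\eta'<\eta/2$. For each $y$ in the group, $B(y,\eta'r)\subseteq B$. By (4), (8) and the hypothesis of (b), there are constants $c,C>0$ such that
$$|\partial_v^ig|\ge cGr^{-i}\quad\text{and}\quad|g|\le CG\qquad\text{on }B(y,\eta'r).\tag{9}$$

Consider a segment of $B$ parallel to $v$. We claim that the first inequality in (9) defines a union of $O(1)$ intervals on it.

- If $i<j$, then (7) and Rolle's theorem show that $\partial_v^ig$ takes each value at most $j-i$ times on the segment. This gives the claim.
- If $i=j$, then $Gr^{-j}\le2w^{\kappa-j}$ by (5). After decreasing $c$, (7) shows that the inequality holds on the whole segment.

On each of these intervals, Lemma 3 shows that $\{|g|\le CG\}$ has length $O(r)$. The union of the balls $B(y,\eta'r)$ therefore has volume $O(w^{d-1}r)$.

For a maximal $r$-separated subset of the group, these balls are disjoint. That subset has $O((w/r)^{d-1})$ points and is an $r$-cover of the group. Summing over groups proves (b). ∎

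## C Proofs from Section 3

All instances have Bernoulli rewards with means $f_a=\frac12+F_a/12$, where $|F_a|\le3$. Only the first arm varies:
$$F_1^\sigma=F_1^0+\sum_{i=1}^N\sigma_i\psi_i,\qquad\sigma\in\{0,1\}^N.$$
Any arm not otherwise specified has $F_a=0$. Write $\bar F=\max_{a\ne1}F_a$.

**Lemma 7.** *Let $B\ge1$ be a constant. Suppose there are disjoint sets $W_i\subseteq S$, and subsets $A_i\subseteq W_i$, such that for each $i$:*

1. *$\psi_i=0$ on $S\setminus W_i$, and $\psi_i^2\le B\varepsilon(\bar F-F_1^0)$ on $W_i$.*
2. *$F_1^0+\psi_i\ge\bar F+\varepsilon/B$ on $A_i$.*
3. *$TP(A_i)\ge1/(B\varepsilon^2)$.*

*If $\varepsilon$ is sufficiently small in terms of $B$, every algorithm has $\mathrm{Reg}(T)\gtrsim N/\varepsilon$ for some $\sigma$.*

The lemma is proved at the end of this appendix.

### C.1 Proof of Theorem 2

Each construction below satisfies conditions 1 and 2 of Lemma 7. For a stated pair $(s,u)$, it also has
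$$N\gtrsim\varepsilon^{-s/\beta},\qquad P(A_i)\gtrsim\varepsilon^{u+s/\beta}.$$
Choosing $\varepsilon\asymp T^{-1/(2+u+s/\beta)}$ gives condition 3, and hence regret $\gtrsim T^{\rho(s,u)}$.

Smoothness follows each time from a standard scaling fact. Take disjointly supported translates of a fixed compactly supported $\beta$-Hölder function, rescaled to width $h\le1$. Any linear combination with coefficients $O(h^\beta)$ has bounded $\|\cdot\|_\beta$ norm. All constants in Assumptions 1–3 will depend only on $(d,\beta,\alpha)$, which defines $L_0$.

Write $x=(x_1,x')$. In the first three constructions, $P$ is uniform on $[0,1]^d$, $1/h$ is an integer, and $\varepsilon=h^\beta$.

**Construction I: $\alpha\beta\le1$ and $(s,u)=(d-\alpha\beta,\alpha)$.** Select $N=\lceil h^{-s}\rceil$ grid cubes $W_i$ of side $h$, with centers $z_i$. Define
$$\varphi_i(x)=\big(1-4\|x-z_i\|_2^2/h^2\big)_+^\beta,\qquad F_1^0=-\varepsilon\sum_i\varphi_i,\qquad\psi_i=2\varepsilon\varphi_i.$$
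Take $A_i=\{\varphi_i\ge1/2\}$, so that $P(A_i)\asymp h^d=\varepsilon^{u+s/\beta}$. Conditions 1 and 2 hold with $B=4$. Since $1/\beta\ge\alpha$,
$$P(\Gamma\le\delta)\lesssim Nh^d\min\{1,\delta/\varepsilon\}^{1/\beta}\lesssim\delta^\alpha.$$

**Construction II: $\alpha\le1$ and $(s,u)=(d-1,1/k)$, where $k=\lfloor1/\alpha\rfloor$.** Partition $[0,1]^{d-1}$ into $N=h^{1-d}$ cubes $Q_i$. Let $\varphi_i(x')\in[0,1]$ be a smooth bump supported inside $Q_i$. Choose it equal to $1$ on the concentric cube $Q_i'$ of half the side. For $d=1$, take $N=1$ and $\varphi_1=1$. Set
$$F_1^0=-x_1^k-\varepsilon,\qquad\psi_i=4\varepsilon\varphi_i(x'),\qquad W_i=[0,1]\times Q_i,\qquad A_i=[0,\varepsilon^{1/k}]\times Q_i'.$$
Then $\bar F-F_1^0\ge\varepsilon$ everywhere, and $F_1^0+\psi_i\ge2\varepsilon$ on $A_i$. This gives conditions 1 and 2.

For fixed $x'$, the function $F_1^\sigma$ is a constant minus $x_1^k$. The set of $x_1\in[0,1]$ where $|F_1^\sigma|\le12\delta$ has length at most $(24\delta)^{1/k}$. Since $1/k\ge\alpha$, Assumption 3 follows.

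**Construction III: $K\ge3$, $\alpha\le1$ and $(s,u)=(d-1,\alpha)$.** Keep $W_i$ and $\psi_i$ from Construction II. Put $\tau=\varepsilon^\alpha\ge\varepsilon$, and set
$$F_1^0=-\varepsilon-\frac\varepsilon\tau x_1,\qquad F_2=0,\qquad F_3=x_1-\tau,\qquad A_i=[0,\tau]\times Q_i'.$$
Again $\bar F-F_1^0\ge\varepsilon$ everywhere. On $A_i$, we have $\bar F=0$ and $F_1^0+\psi_i\ge2\varepsilon$. So conditions 1 and 2 hold.

If $\Gamma(x)\le\delta$, then two of the first three arms have means within $\delta$ of each other, and one of the two is optimal. Consider the possible pairs.

- The differences $F_3-F_2$ and $F_3-F_1^\sigma$ have slope at least $1$ in $x_1$. These pairs contribute probability $O(\delta)$.
- Arm 1 or arm 2 can be optimal only if $x_1\le\tau+3\varepsilon\le4\tau$. Their difference has slope $\varepsilon/\tau$ in absolute value. This pair contributes $O(\tau\min\{1,\delta/\varepsilon\})=O(\delta^\alpha)$.

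Hence Assumption 3 holds.

**Construction IV: $1<\alpha\kappa\le d$ and $(s,u)=(d-\alpha\kappa,\alpha)$.** Here $\kappa$ is an integer or equals $\beta$, so $x_1^\kappa$ has bounded $\|\cdot\|_\beta$ norm on $[0,1]$. Also $0\le s<d-1$.

*The support.* If $s>0$, let $M=2^{d-1}$ and $\lambda=M^{-1/s}$. If $s=0$, let $M=1$ and $\lambda=1/4$. In both cases $\lambda<1/2$ and $M\lambda^s=1$.

Starting from $[0,1]^{d-1}$, repeatedly replace each cube by $M$ of its corner subcubes, each scaled by $\lambda$. Let $H_j$ be the union of the $M^j$ cubes in generation $j$. For a large integer $J$, define
$$S_j=[\lambda^j,2\lambda^j]\times H_j,\qquad S=\bigcup_{j=1}^JS_j.$$
The layers are disjoint, and $\mathrm{vol}(S_j)=\lambda^{j\alpha\kappa}$. Let $P$ be uniform on $S$. Its density lies in $[1,\lambda^{-\alpha\kappa}]$.

To check the rest of Assumption 2, fix $x\in S_j$ and $r\le1$.

- If $r<2\lambda^j$, the cube of $S_j$ containing $x$ meets $B(x,r)$ in volume at least $(r/2)^d$.
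- Otherwise, take the smallest $i\ge1$ with $2\lambda^i\le r$, so that $i\le j$. The cube of $S_i$ lying over $x'$ is contained in $B(x,r)$. Its volume is $\lambda^{id}\ge(\lambda r/2)^d$.

*The rewards.* Put $\varepsilon=\lambda^{J\kappa}$, $j_0=\lfloor J\kappa/\beta\rfloor\le J$ and $h=\lambda^{j_0}$. Then $h^\beta\asymp\varepsilon$. The $N=h^{-s}$ cubes $Q_i$ of generation $j_0$ are at mutual distances $\gtrsim h$. So there are smooth bumps $\varphi_i(x')\in[0,1]$ of width $\asymp h$, with disjoint supports, such that $\varphi_i=1$ on $Q_i$.

Fix $\omega$ with $2^\kappa<\omega<\lambda^{-\kappa}$, and set
$$F_1^0=-x_1^\kappa,\qquad\psi_i=\omega\varepsilon\varphi_i(x'),\qquad W_i=S\cap\{\varphi_i>0\},\qquad A_i=S_J\cap\{x'\in Q_i\}.$$
On $S$ we have $\bar F-F_1^0\ge\varepsilon$. On $A_i$ we have $F_1^0+\psi_i\ge(\omega-2^\kappa)\varepsilon$. This gives conditions 1 and 2. Moreover, $P(A_i)\asymp\varepsilon^\alpha/N\asymp\varepsilon^{u+s/\beta}$.

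*The margin.* On $S_j$ with $j<J$, we have $F_1^\sigma\le-(1-\omega\lambda^\kappa)\lambda^{j\kappa}$. On $S_J$, every bump equals $0$ or $1$, so $|F_1^\sigma|\gtrsim\varepsilon$. Thus $\Gamma\gtrsim\lambda^{j\kappa}$ on every layer $S_j$. Summing a geometric series gives
$$P(\Gamma\le\delta)\lesssim\sum_{j:\ \lambda^{j\kappa}\lesssim\delta}\lambda^{j\alpha\kappa}\lesssim\delta^\alpha.$$

**Final bound.** If $\alpha\beta\le1$, Construction I gives $T^\zeta$ for every $K$. Suppose now that $\alpha\beta>1$.

For $K\ge3$, use Construction III if $\alpha\le1$ and Construction IV if $\alpha>1$.

For $K=2$, Construction II gives the second entry in (1). If $\alpha\kappa=1$, then $1/\alpha$ is an integer and the two entries coincide. Otherwise $\alpha\kappa>1$, and Construction IV gives the first entry whenever that entry is present.

Construction IV is not needed in any of the cases listed at the end of the theorem, so $P$ is uniform in those cases. ∎

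### C.2 Proof of Lemma 7

Let $R_i(\sigma)$ be the expected regret under $\sigma$ from rounds with $x_t\in W_i$. Take $\sigma,\sigma'$ that differ only in coordinate $i$, with $\sigma_i=0$. We show that
$$R_i(\sigma)+R_i(\sigma')\gtrsim1/\varepsilon.\tag{10}$$
We may assume that $R_i(\sigma)\le1/\varepsilon$.

For Bernoulli means in $[1/4,3/4]$, the KL divergence is at most six times the squared difference of the means. Let $\mathbb P_\sigma$ be the law of the history under $\sigma$. The chain rule and condition 1 give
$$\mathrm{KL}(\mathbb P_\sigma\|\mathbb P_{\sigma'})\le\frac6{144}\,\mathbb E_\sigma\sum_t\mathbf 1\{a_t=1\}\,\psi_i(x_t)^2\le B\varepsilon R_i(\sigma)\le B.$$

Let $n=TP(A_i)$. Let $\mathcal E$ be the event that arm 1 is played on at least $n/4$ rounds with $x_t\in A_i$. The Bretagnolle–Huber inequality gives
$$\mathbb P_\sigma(\mathcal E)+\mathbb P_{\sigma'}(\mathcal E^c)\ge\tfrac12e^{-\mathrm{KL}(\mathbb P_\sigma\|\mathbb P_{\sigma'})}\ge\tfrac12e^{-B}.$$

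On $A_i$, conditions 1 and 2 imply $\psi_i\ge\varepsilon/B$, and therefore $\bar F-F_1^0\ge\varepsilon/B^3$. So playing arm 1 there costs at least $\varepsilon/(12B^3)$ under $\sigma$. Playing any other arm there costs at least as much under $\sigma'$.

By Chebyshev's inequality, at least $n/2$ contexts fall in $A_i$, except with probability at most $4/n\le4B\varepsilon^2$. Consequently,
$$R_i(\sigma)+R_i(\sigma')\ge\frac{n\varepsilon}{48B^3}\Big(\tfrac12e^{-B}-4B\varepsilon^2\Big)\gtrsim\frac1\varepsilon,$$
which is (10).

Averaging (10) over the hypercube and summing over the disjoint sets $W_i$ shows that the average regret is $\gtrsim N/\varepsilon$. ∎
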